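# A Short Proof that Invariance Testing Finds Back-door Sets

Claude

*Autonomous unpublished manuscript*

## Abstract

Adjusting for the wrong features biases the estimate of a treatment effect, and the causal graph needed to choose the right ones is rarely known. Shah, Shanmugam and Ahuja showed that one known parent of the treatment is enough: a set of pre-treatment features omitting this parent satisfies the back-door criterion exactly when it passes an invariance test. Their proof of the harder direction is a nested case analysis. We replace it with one construction. We collect the nodes that reach the treatment along a directed path avoiding the candidate set, and cut an open path at the last of these nodes that it visits. The proof keeps the full strength of the result and uses only the definition of d-separation.

## 1 Introduction

To estimate the effect of a treatment $t$ on an outcome $y$ from observational data, one must decide which features $\mathbf z$ to adjust for. The back-door criterion (Pearl, 1993) answers this question when the causal graph is known.

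Shah et al. (2021) showed that the criterion can be tested when only one parent $x_t$ of the treatment is known. They generate an environment variable $e$ from $x_t$, and prove that a set $\mathbf z$ of other pre-treatment features satisfies the criterion if and only if $\mathbf z$ and $t$ d-separate $e$ from $y$.

The difficulty is that the test conditions on $t$ and the criterion does not. A path that witnesses failure of the test may run through $t$. It may also contain colliders that are open only because $t$ is conditioned on. The original proof works through the combinations of these possibilities. This leads to our question: *can a single construction handle all of them?*

### 1.1 Our Contributions

We give such a construction. Both kinds of troublesome node lie in the set

$$A=\{w:\ \text{some directed path from } w \text{ to } t \text{ contains no node of } \mathbf z\},$$

and so does $x_t$. We keep only the part of the witnessing path after its last node in $A$, and join that node to $t$ inside $A$. The result is an open back-door path.

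The theorems below are those of Shah et al. (2021), and our proof of the easy direction (sufficiency) is a condensed form of theirs. Our contribution is the proof of the hard direction (necessity). It needs no lemma, no minimal counterexample and no alternative characterization of d-separation. We know of no simpler complete proof.

### 1.2 Outline

Section 2 reviews earlier arguments and Section 3 fixes the definitions. Section 4 states the results, works through an example and compares the proofs. Section 5 concludes. The two complete proofs form the Appendix.

## 2 Related Work

### 2.1 Testing adjustment sets with an anchor variable

Entner et al. (2013) certify adjustment sets through conditional independences involving an auxiliary, or anchor, variable. Shah et al. (2021) credit them with a result subsuming the sufficient condition. Li et al. (2025) localize these rules to Markov blankets.

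Cheng et al. (2020) state an equivalence for anchors that are neither parents nor spouses of the outcome, a restriction not made here. Huber and Kueck (2022) show that a similar test is equivalent to the conjunction of unconfoundedness and validity of the anchor as an instrument.

### 2.2 Proofs of the necessary condition

The graphical content of necessity appears in Pearl (2008; 2009, Section 11.3.3): a back-door set, together with $t$, separates $y$ from the parents of $t$. Pearl treats this as an exercise, indicating that an open path to a parent extends to an open back-door path. The example in Section 4 shows that extension alone can fail, so the path has to be rerouted.

Extension does work when the anchor is an intervention node whose only neighbor is $t$ and one tracks the colliders opened by $t$ separately. For that version of the equivalence, see Pearl (1993) and, with cycles, Garcez Vicente et al. (2026).

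The closest argument to ours is case (1)(ii) in the proof of Theorem 2 of Shah et al. (2021). It reroutes a path along a directed path to $t$, starting from the newly blocked collider nearest to $y$. We take the idea of rerouting from there and change the point at which the path is cut. The set $A$ is also known: it is the closure of $\{t\}$ in the topology that De Lara et al. (2021) associate with $\mathbf z$. We use none of their results.

### 2.3 Other characterizations of d-separation

One could instead translate the problem into moral graphs (Lauritzen et al., 1990; Richardson, 2003) or into walks that may repeat nodes (Shachter, 1998). The treatment of colliders with conditioned descendants then moves into the theorem that justifies the translation. Our proof handles these colliders directly, in two sentences.

## 3 Problem Formulation

**Notations.** We write $\mathbf x^{(o)}$ for the observed features and $\mathcal V=\mathbf x^{(o)}\cup\{t,y\}$ for all observed variables.

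### 3.1 Semi-Markovian Model and D-separation

In a semi-Markovian model, the joint distribution factorizes over a DAG in which each unobserved variable has no parents and at most two children. We represent the model by a graph $\mathcal G$ on $\mathcal V$, drawing an unobserved common parent as a bi-directed edge $\leftrightarrow$. Two nodes may be joined by both a directed and a bi-directed edge.

A *path* is a sequence of distinct nodes with a specified edge between each consecutive pair. An interior node is a *collider* if both of its edges on the path have an arrowhead at it, and a *non-collider* otherwise. A *directed path* has the form $w\to\cdots\to w'$ and may consist of a single node.

**Definition 1** (D-separation). A path is *open given* a set $S$ if

1. none of its non-colliders is in $S$, and
2. each of its colliders has a directed path to a node of $S$.

We write $w\perp_d w'\mid S$ if no path between $w$ and $w'$ is open given $S$.

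### 3.2 Back-door Criterion

**Definition 2** (Back-door criterion). A *back-door path* is a path from $t$ to $y$ whose first edge has an arrowhead at $t$. A set $\mathbf z\subseteq\mathbf x^{(o)}$ satisfies the *back-door criterion* relative to $(t,y)$ if it contains no descendant of $t$ and no back-door path is open given $\mathbf z$.

We keep the structural assumption of Shah et al. (2021).

**Assumption 1.** In $\mathcal G$, the only child of $t$ is $y$, and $y$ is childless.

## 4 Main Results

We first recall how the environment variable is built. We then state the two directions and combine them.

**Sub-sampling.** Fix $x_t\in\mathbf x^{(o)}$ and $\mathbf v\subseteq\mathcal V\setminus\{x_t,y\}$. Let $e=f(x_t,\mathbf v,\eta)$, where the noise $\eta$ is independent of all variables of the model. This adds to $\mathcal G$ a node $e$ with parents $\{x_t\}\cup\mathbf v$ and no other edges. Statements involving $e$ refer to the enlarged graph.

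Since $e$ has no children, no directed path ending in $\mathcal V$ contains $e$, and no path with $e$ in its interior is open given a subset of $\mathcal V$. Adding $e$ therefore does not change which paths between nodes of $\mathcal V$ are open given such a subset.

**Invariance testing.** The set $\mathbf z$ *passes the invariance test* if $e$ and $y$ are conditionally independent given $\mathbf z,t$. For a distribution that factorizes over a DAG, d-separation implies conditional independence (Verma and Pearl, 1990). As in Shah et al. (2021), the converse is assumed for the pair $(e,y)$.

**Assumption 2.** For every $S\subseteq\mathcal V\setminus\{y\}$, conditional independence of $e$ and $y$ given $S$ implies $e\perp_d y\mid S$.

These two implications serve only to read the graphical results as statements about the test.

**Sufficient condition.** In this direction the anchor may be a parent or a spouse of the treatment, and $\mathbf v$ is unrestricted. The proof is in Appendix A.

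**Theorem 1.** *Suppose Assumption 1 holds and $\mathcal G$ contains $x_t\to t$ or $x_t\leftrightarrow t$ (or both). Let $\mathbf v\subseteq\mathcal V\setminus\{x_t,y\}$ and $\mathbf z\subseteq\mathbf x^{(o)}\setminus\{x_t\}$. If $e\perp_d y\mid\mathbf z,t$, then $\mathbf z$ satisfies the back-door criterion relative to $(t,y)$.*

**Necessary condition.** In this direction the anchor must be a parent, though it may be a spouse as well. The proof is in Appendix B.

**Theorem 2.** *Suppose Assumption 1 holds and $\mathcal G$ contains $x_t\to t$. Let $\mathbf v\subseteq\{t\}$ and $\mathbf z\subseteq\mathbf x^{(o)}\setminus\{x_t\}$. If $\mathbf z$ satisfies the back-door criterion relative to $(t,y)$, then $e\perp_d y\mid\mathbf z,t$.*

**Equivalence.** The setting of Theorem 2 is a special case of that of Theorem 1. Together they give the main result of Shah et al. (2021).

**Corollary 1.** *Suppose Assumption 1 holds and $\mathcal G$ contains $x_t\to t$. Let $\mathbf v\subseteq\{t\}$ and $\mathbf z\subseteq\mathbf x^{(o)}\setminus\{x_t\}$. Then*

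$$\mathbf z\text{ satisfies the back-door criterion relative to }(t,y)\iff e\perp_d y\mid\mathbf z,t.$$

*Under Assumption 2, both are equivalent to $\mathbf z$ passing the invariance test.*

**An illustrative example.** Take $\mathbf z=\varnothing$ and the graph with edges

$$e\leftarrow x_t\to t\to y,\qquad x_t\to c\to d\to t,\qquad c\leftrightarrow y.$$

The path $e\leftarrow x_t\to c\leftrightarrow y$ is open given $\{t\}$, because its collider $c$ has a directed path to $t$. Theorem 2 therefore promises a back-door path that is open given $\varnothing$.

Dropping $e$ and extending the path to $t$ gives $t\leftarrow x_t\to c\leftrightarrow y$, which is blocked at $c$. Our construction instead takes $A=\{x_t,c,d,t\}$ and cuts the path at its last node in $A$, which is $c$. This yields the open back-door path $t\leftarrow d\leftarrow c\leftrightarrow y$.

**Comparison with Shah et al. (2021).** The table lists the ingredients of the two proofs of Theorem 2.

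| | Original proof | This proof |
|---|---|---|
| Starting path | a shortest open path | any open path |
| Auxiliary set | six conditions, depends on the path | one condition, independent of the path |
| Case analysis | two cases for $\mathbf v$, then four for the path | one construction, with a two-way check of its first edge |
| Named paths | seven | three |
| Preliminary result | back-door criterion restated in an edge-deleted graph | none |

The cases disappear because cutting at the last node in $A$ does three jobs. It discards any passage through $t$. It discards every collider that needed $t$ in order to be open. It also ensures that the new initial segment cannot cross the part of the path that we keep.

## 5 Conclusion and Discussion

The equivalence between the back-door criterion and invariance follows from the definition of an open path, with one cut for the hard direction. The proofs also show how little of the hypotheses is used.

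**Assumption 1.** The proof of Theorem 2 does not use this assumption. The proof of Theorem 1 uses it only to exclude descendants of $t$ from $\mathbf z$. Hence Corollary 1 holds without Assumption 1 whenever $\mathbf z$ contains no descendant of $t$.

**Several known parents.** The proof of Theorem 2 needs only that every parent of $e$ lies in $A\cup\mathbf z$, since a path leaving $e$ through a parent in $\mathbf z$ is blocked there. Suppose $e$ is generated from several known parents of $t$. By this observation and Theorem 1, the equivalence holds, with this single $e$, for every $\mathbf z$ that omits at least one of those parents.

## Appendix

**Organization.** Appendix A proves Theorem 1 and Appendix B proves Theorem 2. Both argue by contraposition.

### A Proof of Theorem 1

**Theorem 1.** *Suppose Assumption 1 holds and $\mathcal G$ contains $x_t\to t$ or $x_t\leftrightarrow t$ (or both). Let $\mathbf v\subseteq\mathcal V\setminus\{x_t,y\}$ and $\mathbf z\subseteq\mathbf x^{(o)}\setminus\{x_t\}$. If $e\perp_d y\mid\mathbf z,t$, then $\mathbf z$ satisfies the back-door criterion relative to $(t,y)$.*

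*Proof.* By Assumption 1, $\mathbf z$ contains no descendant of $t$. So if the criterion fails, some back-door path $P$ in $\mathcal G$ is open given $\mathbf z$. As $t$ is an endpoint of $P$, the path is also open given $\mathbf z\cup\{t\}$.

If $x_t$ lies on $P$, delete the part of $P$ before $x_t$. Otherwise prepend $x_t\to t$ or $x_t\leftrightarrow t$, which makes $t$ a collider. Either way we obtain a path in $\mathcal G$ from $x_t$ to $y$ that is open given $\mathbf z\cup\{t\}$. Prepending $e\leftarrow x_t$ keeps it open, because $x_t$ becomes a non-collider outside $\mathbf z\cup\{t\}$. Thus $e\perp_d y\mid\mathbf z,t$ fails. ∎

### B Proof of Theorem 2

**Theorem 2.** *Suppose Assumption 1 holds and $\mathcal G$ contains $x_t\to t$. Let $\mathbf v\subseteq\{t\}$ and $\mathbf z\subseteq\mathbf x^{(o)}\setminus\{x_t\}$. If $\mathbf z$ satisfies the back-door criterion relative to $(t,y)$, then $e\perp_d y\mid\mathbf z,t$.*

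*Proof.* Suppose a path $P$ from $e$ to $y$ is open given $\mathbf z\cup\{t\}$. Let $A$ be the set of nodes having a directed path to $t$ that contains no node of $\mathbf z$. The second node of $P$ is $x_t$ or $t$, so $P$ meets $A$. Let $a$ be the last node of $P$ in $A$, and let $D$ be a directed path from $a$ to $t$ avoiding $\mathbf z$. Form

$$Q:\qquad \underbrace{t\leftarrow\cdots\leftarrow a}_{D\text{ reversed}}\ \underbrace{\cdots\cdots\ y}_{P\text{ after }a}.$$

*$Q$ is a path.* The nodes of $D$ lie in $A$, and the nodes of $P$ after $a$ do not.

*$Q$ is a back-door path.* If $a\ne t$, its first edge is the edge of $D$ into $t$. If $a=t$, then $t$ is a conditioned interior node of the open path $P$, hence a collider, so both of its edges on $P$ point into $t$.

*$Q$ is open given $\mathbf z$.* Its interior nodes on $D$ are tails of edges of $D$, so they are non-colliders, and they lie outside $\mathbf z$. Any other interior node $w$ has the same two edges on $Q$ as on $P$. If $w$ is a non-collider, then $w\notin\mathbf z$. If $w$ is a collider, it has a directed path to $\mathbf z\cup\{t\}$. Since $w\notin A$, this directed path meets $\mathbf z$.

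Thus $\mathbf z$ violates the back-door criterion. ∎
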